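# Uniqueness in the Time-varying Bradley-Terry Model under Non-smooth Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bong, Li and Shrotriya fit a time-varying Bradley-Terry model with an $\ell_2^2$, $\ell_2$ or $\ell_1$ penalty on changes in the scores. Under Ford's condition on the time-aggregated data, they prove existence for all three penalties and uniqueness for the first. We prove uniqueness theorems for the other two. For the $\ell_2$ penalty, any two solutions obey a conservation law, so that under a mild condition a single round determines the whole solution. We then consider leagues in which each of $N$ objects plays one randomly assigned game in each of $T$ rounds. Except with probability $O(N^{-\delta T})$, Ford's condition is necessary and sufficient for a unique solution, simultaneously for all values of the tuning parameter. A similar result holds for fixed schedules such as the classical round robin. For the $\ell_1$ penalty we determine exactly which schedules guarantee uniqueness: an associated graph must be a tree with odd edge weights. Finally, after an arbitrarily small, data-independent reweighting of either penalty, Ford's condition is necessary and sufficient for every dataset.

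## 1 Introduction and Prior Work

### 1.1 Pairwise Comparison Data and Ford's Condition

Rankings of teams, journals and products are often built from comparisons of two objects at a time. The Bradley-Terry model [5], which goes back to Zermelo [19], gives object $i$ a score $\beta_i$ and sets

$$\mathbb P(i\text{ beats }j)=\sigma(\beta_i-\beta_j),\qquad \sigma(z)=1/(1+e^{-z}).\tag{1}$$

A ranking read off from fitted scores is well defined only if the fit is. Ford [10] showed that the normalized maximum likelihood estimate exists and is unique exactly when the directed graph of wins is strongly connected.

### 1.2 Uniqueness in the Time-varying Bradley-Terry Model

When scores change over time, a single round rarely satisfies Ford's condition. Bong, Li and Shrotriya [3] therefore couple successive rounds through a convex penalty. Their Theorem 3.1 requires Ford's condition only for the pooled data. It gives existence for continuous coercive penalties and uniqueness for $\|\cdot\|_2^2$. They also fit the penalties $\|\cdot\|_2$ and $\|\cdot\|_1$, for which the theorem gives no uniqueness. Later uniqueness results for dynamic ranking concern kernel smoothing [4] and quadratically penalized least squares [2, 17].

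The general theory of non-smooth penalties does not settle the question. Ali and Tibshirani [1] prove uniqueness of the generalized lasso for continuously distributed designs, and note that varying-coefficient models fall outside their scope. Comparison designs are discrete and highly rank deficient. For polyhedral penalties there are exact geometric criteria [7, 11, 15], but verifying them is co-NP-hard in general [7]. For group penalties, Fadili, Nghia and Tran [8] characterize uniqueness through conditions at a given solution.

This paper gives guarantees that, like Ford's, can be stated before the model is fitted. Section 2 recalls the model, Section 3 states the results, and Section 4 applies them to specific schedules. The proofs are in the Appendix.

## 2 The Time-varying Bradley-Terry Model

There are $N\ge2$ objects and $T\geq 1$ rounds. Let $x_{ij}^{(t)}\in\mathbb Z_{\ge0}$ count the wins of $i$ over $j$ in round $t$. The negative log-likelihood of that round is

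$$-\ell_t(b)=\sum_{i\ne j}x_{ij}^{(t)}\log(1+e^{b_j-b_i}).$$

For $\lambda>0$, the estimator of [3] solves

$$\min_{\beta}\ f(\beta):=-\sum_{t=1}^T\ell_t(\beta^{(t)})+\lambda\sum_{t=1}^{T-1}h(\beta^{(t+1)}-\beta^{(t)})\quad\text{s.t.}\quad\sum_{i=1}^N\beta_i^{(1)}=0.\tag{2}$$

Let $G_t$ be the graph on $[N]$ whose edges are the pairs compared in round $t$. We call $(G_1,\dots,G_T)$ the *schedule*. Isolated objects count as connected components. With $\mathbf e_i$ the standard basis vectors, put

$$E_t=\operatorname{span}\{\mathbf e_i-\mathbf e_j:ij\in G_t\},\qquad V_t=E_t^\perp\cap\mathbf 1^\perp .$$

Thus $V_t$ consists of the centered vectors that are constant on each component of $G_t$. These are the directions about which round $t$ carries no information.

## 3 Existence and uniqueness of solution

We regard a win of $i$ over $j$ as an arc $i\to j$ and use two conditions.

**Condition (1).** The wins of all rounds together form a strongly connected directed graph.

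**Condition (2).** For each $1<t<T$, either $G_t$ is connected, or some win in round $t$ lies on no directed cycle of wins in round $t$.

Condition (1) is the aggregated condition of [3]. When $h$ is a norm, it holds if and only if the solution set is nonempty and bounded (Section 6.6). By itself it does not imply uniqueness (Section 4.1).

Condition (2) is mild. It holds, for instance, if in every round some object plays and does not lose.

### 3.1 The $\ell_2$-penalty on general schedules

Write $P_t(\beta)=\sum_{r<t}\|\beta^{(r+1)}-\beta^{(r)}\|_2$ for the length of the score path up to round $t$.

**Theorem 3.1.** *Let $h=\|\cdot\|_2$.*

1. *Any two solutions $\beta,\tilde\beta$ of (2) satisfy $P_T(\tilde\beta)=P_T(\beta)$ and, for every $t$,*
$$\|\tilde\beta^{(t)}-\beta^{(t)}\|_2^2=\|\tilde\beta^{(1)}-\beta^{(1)}\|_2^2+\big(P_t(\tilde\beta)-P_t(\beta)\big)^2.\tag{3}$$
2. *Under Condition (2), two solutions that agree in one round agree in all rounds. The solution set has dimension at most $\min_t\dim V_t$.*
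3. *Assume Condition (2) and any one of the following:*
   - *(a) some $G_t$ is connected;*
   - *(b) $\sum_{t=1}^T(E_t\cap V_1\cap\dots\cap V_{t-1})=\mathbf 1^\perp$;*
   - *(c) for some $\tau$, the graph $G_1\cup\dots\cup G_\tau$ is connected and $\lambda^2>\sum_i n_i^2$, where $n_i$ is the number of games of object $i$ before round $\tau$.*

   *Then (2) has exactly one solution if and only if Condition (1) holds.*

So one connected round identifies an entire season of otherwise sparse rounds. Alternatives (b) and (c) need no connected round, and they can be verified from the opening rounds alone.

### 3.2 The $\ell_2$-penalty on league schedules

Our main result concerns data of the kind used in the NFL application of [3]. In a *league schedule*, every $G_t$ is a nonempty matching and each matched pair plays once. Outcomes are *$p$-random* if, given the schedule, they are independent and each side of each game wins with probability at least $p$. They need not follow (1) or vary smoothly in time.

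A *window* is a set of consecutive rounds. It is *$(k,\varepsilon)$-mixing* if, inside the window,

- the union of any $k$ consecutive graphs is connected, and
- the union of any two consecutive graphs has at most $\varepsilon N$ components.

Let $\mathcal F$ be the event that Condition (1) holds and yet (2) has more than one solution **for some** $\lambda>0$. Outside $\mathcal F$, Condition (1) is necessary and sufficient for a unique solution at every $\lambda$.

**Theorem 3.2.** *Let $h=\|\cdot\|_2$, fix $p\in(0,1/2]$, and consider a league schedule with $p$-random outcomes.*

1. *Suppose the $G_t$ are independent, uniformly random perfect matchings. There are $C,\delta>0$, depending only on $p$, such that for every even $N$ and every $T$,*
$$\mathbb P(\mathcal F)\le CN^{-\delta T}.$$
*Moreover, Condition (1) fails with probability at most $4Ne^{-pT/4}$.*
2. *For every $k\ge2$ there are $L,\varepsilon,\delta'>0$, depending only on $p$ and $k$, with the following property. If a fixed schedule contains $J$ disjoint $(k,\varepsilon)$-mixing windows of length $L$, then*
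$$\mathbb P(\mathcal F)\le e^{-\delta'NJ}.$$

In part 1 the likelihood is flat in $T(N/2-1)$ centered directions and the penalty is not strictly convex. Nevertheless, with high probability the $\ell_2$ estimator needs no more data than the $\ell_2^2$ estimator to be unique. Since the bounds cover all $\lambda$ at once, they also apply when $\lambda$ is chosen by cross-validation.

### 3.3 The $\ell_1$-penalty

The *overlap graph* of a schedule has a vertex $(t,C)$ for each component $C$ of each $G_t$. It joins $(t,C)$ to $(t+1,C')$ when $C\cap C'\ne\emptyset$, by an edge of weight $|C\cap C'|$.

**Theorem 3.3.** *Let $h=\|\cdot\|_1$ and fix a schedule whose union is connected. Consider all $\lambda>0$ and all datasets with this schedule that satisfy Condition (1), allowing any positive number of games on each scheduled pair.*

1. *The solution is always unique if and only if the overlap graph is a tree and every weight is odd.*
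2. *The fitted probabilities $\sigma(\beta_i^{(t)}-\beta_j^{(t)})$, for all $i,j,t$, are always unique if and only if the overlap graph is a tree and every weight is odd or equal to $N$.*

These criteria can be checked by a graph search, and they are restrictive. A disconnected round between two connected rounds creates a cycle in the overlap graph. So do two consecutive, distinct perfect matchings.

### 3.4 Reweighted penalties

A small change in the penalty removes all exceptions.

**Proposition 3.4.** *Replace the penalty in (2) by*

$$\lambda\sum_t\omega_t\|\beta^{(t+1)}-\beta^{(t)}\|_2\qquad\text{or}\qquad\lambda\sum_{t,i}\omega_{t,i}\,|\beta_i^{(t+1)}-\beta_i^{(t)}|,$$

*where the weights are positive and algebraically independent over $\mathbb Q$. Then for every dataset and every $\lambda>0$, there is exactly one solution if and only if Condition (1) holds.*

Almost every choice of weights qualifies. By the Lindemann-Weierstrass theorem, so do the numbers $\exp(\eta\sqrt q)$, where $q$ runs over distinct primes and $\eta\neq0$ is rational. These can be made arbitrarily close to 1.

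## 4 Application - Tournament Schedules

### 4.1 A cycle of wins

Let $T=N\ge3$. In round $t$, let the only game be a win of $t$ over $t+1$, with indices modulo $N$. Both conditions hold. Yet for $h=\|\cdot\|_2$ and every $\lambda<1/\sqrt2$, the solutions form a simplex of dimension $N-2$ (Section 6.7). Hence the dimension bound in Theorem 3.1 is attained, and the uniqueness statement of [3] does not extend to the $\ell_2$ penalty on all schedules. For $N=3$, different solutions put different objects first in the final ranking.

### 4.2 A butterfly opening

Label $N=2^d$ objects by strings $i\in\{0,1\}^d$. In round $t\le d$, match the strings that differ only in bit $t$. The vectors $\chi_S(i)=(-1)^{\sum_{r\in S}i_r}$ with $\emptyset\ne S\subseteq[d]$ span $\mathbf 1^\perp$, and $\chi_S\in E_t\cap V_1\cap\dots\cap V_{t-1}$ for $t=\min S$. So (b) holds. For any league schedule that opens in this way, Condition (1) guarantees a unique $\ell_2$ solution for all outcomes and all $\lambda$.

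### 4.3 The classical round robin

For even $N$, label the objects by $\mathbb Z_{N-1}\cup\{\infty\}$. In round $t$, match $t$ with $\infty$ and every other $i$ with $2t-i$. Any two consecutive rounds link $i$ to $i+2$, so their union is connected.

Under Condition (1), alternative (c) gives a unique $\ell_2$ solution for all outcomes when $\lambda>\sqrt N$. For $p$-random outcomes and $T=N-1$, Theorem 3.2 extends this to all $\lambda>0$, except with probability $e^{-\Omega(N^2)}$ as $N\to\infty$.

## 5 Conclusion

The uniqueness guarantee of [3] extends from the $\ell_2^2$ penalty to the $\ell_2$ penalty on a broad class of sparse schedules, including typical leagues. For the $\ell_1$ penalty it extends exactly to the schedules of Theorem 3.3. After a small reweighting it extends to both penalties without exception.

Two limitations remain. We do not give a combinatorial characterization of all schedules that guarantee uniqueness for the unweighted $\ell_2$ penalty. Also, the constants in Theorem 3.2 are far from optimal, so for a short season with few teams the deterministic results are the useful ones.

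## 6 Appendix

### 6.1 Optimality conditions

The facts in this subsection are standard; compare [1, Lemmas 1 and 2].

The objective is invariant under a common shift of all scores. Hence a normalized $\beta$ is a solution if and only if there are $u_t\in\partial h(\beta^{(t+1)}-\beta^{(t)})$, $1\le t<T$, such that, with $u_0=u_T=0$,

$$g_t:=u_t-u_{t-1}=\frac1\lambda\sum_{i\ne j}x_{ij}^{(t)}\sigma(\beta_j^{(t)}-\beta_i^{(t)})(\mathbf e_j-\mathbf e_i)\qquad(1\le t\le T).\tag{4}$$

In particular $g_t\in E_t$.

Let $\beta,\tilde\beta$ be solutions and put $v_t=\tilde\beta^{(t)}-\beta^{(t)}$. Since $f$ is constant on the segment between them, each of its convex summands is affine there. The function $\log(1+e^z)$ is strictly convex, so $v_t$ is constant on each component of $G_t$. By (4), the two solutions have the same vectors $u_t$.

Now let $h=\|\cdot\|_2$. Then $\|u_t\|_2\le1$. The $t$-th increment of either solution is a nonnegative multiple of $u_t$, and it vanishes unless $\|u_t\|_2=1$. Since $u_t\perp\mathbf 1$, both solutions are centered in every round. So there are real numbers $c_t$ with

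$$v_t\in V_t,\qquad v_{t+1}-v_t=c_tu_t,\qquad c_t=0\ \text{ unless }\ \|u_t\|_2=1,\tag{5}$$

and $\sum_{r<t}c_r=P_t(\tilde\beta)-P_t(\beta)$.

### 6.2 Proof of Theorem 3.1

Equations (4) and (5) resemble a billiard trajectory reflecting off the subspaces $V_t$, as in [9], except that the travel times $c_t$ may be negative. Identity (3) is the analogue of conservation of angular momentum.

**Part 1.** Since $g_t\perp v_t$, we can define

$$m_t=\langle u_t,v_t\rangle=\langle u_{t-1},v_t\rangle .$$

Then $m_1=m_T=0$. By (5), $m_{t+1}=\langle u_t,v_t+c_tu_t\rangle=m_t+c_t$, so $m_t=P_t(\tilde\beta)-P_t(\beta)$. Also

$$\|v_{t+1}\|_2^2-\|v_t\|_2^2=2c_tm_t+c_t^2=m_{t+1}^2-m_t^2 .$$

Summing over rounds gives (3).

**Part 2.** If some $v_r=0$, then (3) gives $v_1=0$, and hence $\|v_t\|_2=|m_t|$ for all $t$. Suppose $v_t\ne0$. Then $1<t<T$ and $G_t$ is disconnected. The vectors $u_t,u_{t-1}$ have norm at most 1 and attain equality in the Cauchy-Schwarz inequality against $v_t$. So both equal $v_t/m_t$, and $g_t=0$.

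By Condition (2), some win $i\to j$ of round $t$ lies on no directed cycle of that round. Let $S$ be the set of objects reachable from $j$, including $j$, along wins of round $t$. No such win leaves $S$, and $i\to j$ enters it. By (4), $\langle\mathbf 1_S,g_t\rangle>0$, a contradiction.

Thus for each $t$ the linear map $\beta\mapsto\beta^{(t)}$ is injective on the convex solution set. Its image lies in a translate of $V_t$, which gives the dimension bound.

**Part 3.** By Section 6.6 and part 2, it suffices to show that some $v_t$ vanishes.

(a) If $G_t$ is connected, then $V_t=\{0\}$.

(b) Let $y\in E_t\cap V_1\cap\dots\cap V_{t-1}$. Then $y\perp v_t$. Also $y$ is orthogonal to $v_t-v_1=\sum_{r<t}c_ru_r$, which lies in $E_1+\dots+E_{t-1}$. So $y\perp v_1$. Such vectors $y$ span $\mathbf 1^\perp$, so $v_1=0$.

(c) For $t<\tau$, (4) gives $|u_{t,i}|\le n_i/\lambda$. So $\|u_t\|_2<1$ and $c_t=0$. Hence $v_1\in V_1\cap\dots\cap V_\tau=\{0\}$. ∎

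### 6.3 Proof of Theorem 3.2

League schedules satisfy Condition (2). By Theorem 3.1, two distinct solutions therefore differ in **every** round. We show that the outcomes in a single mixing window are very unlikely to allow this.

#### 6.3.1 Counting sign patterns

We use two classical bounds.

- **Warren [18].** Any $s$ real polynomials of degree at most $d\geq1$ in $r\le s$ variables take at most $(4eds/r)^r$ sign vectors in $\{\pm1\}^s$.
- **Sauer and Dudley [14, 6].** Let $Y\subseteq\mathbb R^N$ be a subspace of dimension at most $D$, where $0<D\le N$. Then there are at most $(eN/D)^D$ sets of the form $\{i:y_i>0\}$ with $y\in Y$.

The next lemma combines Warren's bound with the sample compression idea of [12].

**Lemma 6.1.** *Let $M(c)$ be a matrix with $n$ columns whose entries are affine in $c\in\mathbb R^R$. Let $1\le D\le s\le n$ and $R+1\le s$. Consider all $z\in\ker M(c)$, for all $c$ with $\dim\ker M(c)\le D$. The first $s$ coordinates of these vectors take at most*

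$$(2es/D)^D(8ens)^{R+1}$$

*sign vectors in $\{\pm1\}^s$.*

*Proof.* Suppose the sign vector $\xi$ occurs at $c$. Let $\mathcal G$ be the projection of $\ker M(c)$ onto the first $s$ coordinates. The polyhedron $\{\gamma\in\mathcal G:\xi_j\gamma_j\ge1\text{ for all }j\}$ is nonempty and contains no line, so it has a vertex $\gamma^*$. Hence there is $H\subseteq[s]$ with $|H|\le D$ such that $\gamma^*$ is the only element of $\mathcal G$ with $\gamma_j=\xi_j$ for all $j\in H$.

Write the system $M(c)z=0$, $z_j=\xi_j$ $(j\in H)$ as $K(c)z=b$. It is solvable, and the first $s$ coordinates of every solution equal $\gamma^*$. As $\eta\downarrow0$, the vector $(K^\top K+\eta I)^{-1}K^\top b$ converges to a solution. So for small $\eta>0$, the first $s$ coordinates of

$$\operatorname{adj}\big(K(c)^\top K(c)+\eta I\big)\,K(c)^\top b$$

have sign vector $\xi$. These coordinates are polynomials of degree at most $2n$ in $(c,\eta)$, and the polynomials depend only on $(H,\xi_H)$. There are at most $\sum_{j\le D}\binom sj2^j\le(2es/D)^D$ choices of $(H,\xi_H)$. Apply Warren's bound to each. ∎

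#### 6.3.2 Fixed schedules

Choose an integer $R\ge12$ with $pR/4\ge3\log R+1$. Put

$$L=3R+2k,\qquad\kappa=\frac{p^L}{2L+2}.$$

Choose $0<\varepsilon\le1/(4L)$ with $3\varepsilon\log\big(e/(3\varepsilon)\big)\le\kappa/2$.

Fix a $(k,\varepsilon)$-mixing window of length $L$ and relabel its rounds $1,\dots,L$. Let $\mathcal B$ be the event that there exist scalars $c_t$, vectors $u_0,\dots,u_L$, and vectors $v_t\in V_t\setminus\{0\}$ for $1\le t\le L$, such that

- $v_{t+1}-v_t=c_tu_t$ for $1\le t<L$, and
- each $g_t=u_t-u_{t-1}$ is a combination, with strictly positive coefficients, of the vectors $\mathbf e_{\rm loser}-\mathbf e_{\rm winner}$ over all games of round $t$.

The event $\mathcal B$ depends only on the outcomes in the window and does not involve $\lambda$. By (4), (5) and Theorem 3.1, we have $\mathcal F\subseteq\mathcal B$.

For $1\le t<L$,

$$\dim(V_t\cap V_{t+1})\le\varepsilon N,\qquad\dim(E_t\cap V_{t+1})\le\varepsilon N.\tag{6}$$

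Indeed, a vector in the first space is constant on each component of $G_t\cup G_{t+1}$. A vector in the second changes sign across edges of $G_t$ and keeps its value across edges of $G_{t+1}$. In both cases it is determined by one value per component.

Each component of $G_t\cup G_{t+1}$ is a cycle or a possibly trivial path, and an object idle in either round is an end of such a path. So at most $2\varepsilon N$ objects are idle in any round of the window.

We bound $\mathbb P(\mathcal B)$ according to the zeros of $c_1,\dots,c_{L-1}$.

**Case 1: $c_a,\dots,c_{a+R-1}$ are all nonzero for some $a$.**

Fix $a$. Rounds $a,\dots,a+R-1$ contain $s$ games, where $RN/4\le s\le RN/2$. For these rounds write

$$g_t=\sum_{ij\in G_t,\ i<j}\gamma_{t,ij}(\mathbf e_j-\mathbf e_i).$$

The signs of $\gamma\in\mathbb R^s$ encode the outcomes. Put $z=(\gamma,u_{a-1},v_a)\in\mathbb R^n$, where $n=s+2N\le RN$. For $a\le t<a+R$, the vector

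$$v_{t+1}=v_a+\sum_{r=a}^tc_r\,(u_{a-1}+g_a+\dots+g_r)$$

is linear in $z$ and affine in $c=(c_a,\dots,c_{a+R-1})$. The requirements $v_{t+1}\perp E_{t+1}$ thus form a system $M(c)z=0$ that depends only on the schedule.

We claim that $\dim\ker M(c)\le3N$ when all entries of $c$ are nonzero. Imposing $u_{a-1}=v_a=0$ lowers the dimension by at most $2N$. If also $g_a=\dots=g_{t-1}=0$, then $v_{t+1}=c_tg_t$, so $g_t\in E_t\cap V_{t+1}$. By (6), imposing $g_t=0$ then lowers the dimension by at most $\varepsilon N$. After $R$ such steps only $z=0$ remains. So the dimension is at most $2N+R\varepsilon N\le3N$.

For large $N$, Lemma 6.1 with $D=3N$ allows at most $R^{3N}(8eR^2N^2)^{R+1}$ outcome vectors. Each has probability at most $(1-p)^s\le e^{-pRN/4}$. Summing over $a$ and using the choice of $R$, Case 1 has probability at most

$$L\,(8eR^2N^2)^{R+1}e^{-N}.\tag{7}$$

**Case 2: every $R$ consecutive $c_t$ include a zero.**

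Choose indices with $c_a=c_b=c_d=0$ and

$$a\in[1,R],\qquad b\in[R+k,\,2R+k-1],\qquad d\in[2R+2k-1,\,3R+2k-2].$$

Then $v_a,v_b,v_d$ lie in $Y=\sum_{t\in\{a,b,d\}}(V_t\cap V_{t+1})$, and $\dim Y\le3\varepsilon N$ by (6).

The sequence $c$ does not vanish identically on $[a,b)$ or on $[b,d)$. Otherwise a nonzero vector would lie in $k$ consecutive spaces $V_t$, contrary to connectivity. Choose $(\alpha,\alpha')\ne(0,0)$ with

$$\alpha\sum_{a\le t<b}c_t+\alpha'\sum_{b\le t<d}c_t=0.$$

Put $\rho_t=\alpha c_t$ on $[a,b)$ and $\rho_t=\alpha'c_t$ on $[b,d)$. Then $\rho\neq0$ and $\sum_t\rho_t=0$. Summation by parts gives

$$y:=\alpha(v_b-v_a)+\alpha'(v_d-v_b)=\sum_{t=a}^{d-1}\rho_tu_t=\sum_{r=a+1}^{d-1}\theta_rg_r,\qquad\theta_r=\sum_{t=r}^{d-1}\rho_t.\tag{8}$$

Here $y\in Y$ and $\theta\ne0$.

At least $N/2$ objects play in all $L$ rounds, and each has at most $L$ opponents. Among them fix a set $I$ of at least $N/(2L+2)$ objects, no two of which meet in the window. Their win-loss records in the window are independent.

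Now fix $a,b,d$, the signs of $\theta$, and the set $Q=\{i:y_i>0\}$. By the Sauer-Dudley bound, there are at most $L^33^Le^{\kappa N/2}$ choices in total. Suppose $i\in I$ wins whenever $\theta_r>0$ and loses whenever $\theta_r<0$. Then $y_i<0$ by (8), so this record is impossible for $i\in Q$. The opposite record gives $y_i>0$ and is impossible for $i\notin Q$.

Each $i\in I$ must therefore avoid a specified event of probability at least $p^L$. All of them do so with probability at most $(1-p^L)^{|I|}\le e^{-\kappa N}$. Hence Case 2 has probability at most

$$L^33^Le^{-\kappa N/2}.\tag{9}$$

By (7) and (9), there are $\delta'>0$ and $N_0$, depending only on $p$ and $k$, such that $\mathbb P(\mathcal B)\le e^{-\delta'N}$ for $N\ge N_0$. Decrease $\varepsilon$ to at most $1/N_0$. This only strengthens the mixing assumption, and the existence of a mixing window now forces $N\ge N_0$. The events $\mathcal B$ of disjoint windows are independent, which proves part 2.

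#### 6.3.3 Random schedules

**Large $N$.** Take the constants of part 2 with $k=3$, and write $N=2m$.

Fix one perfect matching and expose a second, uniformly random one by following alternating paths. When $2j$ objects remain unmatched, the current path closes with probability $1/(2j-1)$. The expected number of components of the union is therefore $\sum_{j\le m}1/(2j-1)\le1+\log N$.

A fixed set of $2j$ objects is matched within itself with probability $\binom mj/\binom{2m}{2j}$. Since $\binom{2m}{2j}\ge\binom mj^2$, the union of three independent matchings is disconnected with probability at most

$$\sum_{1\le j\le m/2}\binom mj^3\binom{2m}{2j}^{-2}\le\sum_{1\le j\le m/2}\binom mj^{-1}=O(1/N).$$

Together with Markov's inequality, this shows that a window of length $L$ fails to be mixing with probability $O(\log N/N)$.

Take $\lfloor T/L\rfloor$ disjoint windows, apply part 2 conditionally on the schedule, and average. If $T\ge L$ and $N\ge N_1(p)$, with $N_1$ large enough,

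$$\mathbb P(\mathcal F)\le\big(O(\log N/N)+e^{-\delta'N}\big)^{\lfloor T/L\rfloor}\le N^{-\lfloor T/L\rfloor/2}\le N^{-T/(4L)}.$$

If $T<L$, there are at least $N/L$ objects no two of which meet. Given the schedule, they lose all their games independently, each with probability at least $p^L$. So Condition (1), and hence $\mathcal F$, has probability at most $e^{-p^LN/L}$. After enlarging $N_1$, this is again at most $N^{-T/(4L)}$.

**Small $N$.** For $N=2$, $\mathcal F$ is empty by alternative (a) of Theorem 3.1. Let $4\le N<N_1$, and consider the matchings

$$\mathcal M=\{\{1,2\},\{3,4\},\dots\},\qquad\mathcal M'=\{\{2,3\},\dots,\{N,1\}\}.$$

Suppose rounds $t,t+1,t+2$ use $\mathcal M,\mathcal M',\mathcal M$, and the odd-numbered objects win every game of round $t+1$.

The vector $w=((-1)^i)_{i\in[N]}$ lies in $E_t\cap E_{t+1}\cap E_{t+2}$. So (5) gives $c_t\langle w,u_t\rangle=c_{t+1}\langle w,u_{t+1}\rangle=0$. But $\langle w,u_{t+1}-u_t\rangle>0$ by (4), so $c_t=0$ or $c_{t+1}=0$. Since $\mathcal M\cup\mathcal M'$ is connected, $v_{t+1}=0$, which rules out $\mathcal F$.

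Conditioning on the schedule and averaging over disjoint triples of rounds gives $\mathbb P(\mathcal F)\le(1-q)^{\lfloor T/3\rfloor}$ for some $q=q(p,N_1)>0$. As $N<N_1$, this is at most $CN^{-\delta T}$ for suitable $C,\delta$.

**Condition (1).** Fix a set $S$ with $|S|=j\le N/2$. In one round, expose successively the partners of $\lceil j/2\rceil$ as yet unmatched members of $S$. At each step at least as many unmatched objects lie outside $S$ as inside, so the partner is outside $S$ with conditional probability at least $1/2$. The number $X$ of games between $S$ and its complement thus satisfies

$$\mathbb E(1-p)^X\le(1-p/2)^{j/2}\le e^{-pj/4}.$$

If Condition (1) fails, some such $S$ never wins or never loses against its complement. This has probability at most $2\sum_{j\ge1}(Ne^{-pT/4})^j$, which is at most $4Ne^{-pT/4}$ whenever the latter is below 1. ∎

### 6.4 Proof of Theorem 3.3

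Let $\Gamma$ be the overlap graph with each edge replaced by as many parallel edges as its weight. Its edges are the pairs $(t,i)$ with $t<T$, joining the components of $i$ in rounds $t$ and $t+1$. It is connected because the union of the schedule is.

A *bond* is the set of edges leaving a vertex set $S$ such that both $S$ and its complement are nonempty and connected. A bond is even or odd according to its size. It *splits a round* if it separates two vertices of the same round.

**Step 1: distinct solutions give an even bond.** The difference $v$ of two solutions is a function on the vertices of $\Gamma$. By the normalization, it is nonconstant if it is nonzero. Since $g_t$ sums to zero on each component of $G_t$, the numbers $u_{t,i}$ form a circulation on $\Gamma$, with edges oriented forward in time.

If $|u_{t,i}|<1$, both solutions have zero increment at $(t,i)$, so $v$ agrees at the two ends of that edge. Hence, if $v$ differs at two vertices, the edges with $|u_{t,i}|=1$ separate them. A minimal separating subset of these edges is a bond. The net flow across it is zero, so it is even. If the fitted probabilities differ, the two vertices can be chosen in the same round, and the bond splits that round.

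**Step 2: an even bond gives distinct solutions.** Let $S$ define an even bond. On each side, an even number of vertices meet an odd number of bond edges. Pair these vertices, join each pair by a path within that side, and take the symmetric difference of the paths. Together with the bond, this gives a subgraph with all degrees even. Decompose it into cycles and orient each. We obtain a circulation $u_{t,i}\in\{0,\pm1\}$ that is nonzero on every edge of the bond.

Put $\lambda=1$, $\beta^{(1)}=0$ and $\beta^{(t+1)}=\beta^{(t)}+(\log2)u_t$. The numbers $\pi_{ij}^{(t)}=\sigma(\beta_i^{(t)}-\beta_j^{(t)})$ are rational. With $u_0=u_T=0$, the integer vector $u_t-u_{t-1}$ sums to zero on each component of $G_t$. Routing along spanning trees gives integers $\phi_{ij}^{(t)}=-\phi_{ji}^{(t)}$, supported on $G_t$, with $\sum_j\phi_{ij}^{(t)}=u_{t,i}-u_{t-1,i}$. On the edges of $G_t$ define

$$x_{ij}^{(t)}=n\pi_{ij}^{(t)}-\phi_{ij}^{(t)},$$

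where $n$ is a large common multiple of the denominators. These counts are positive integers, so Condition (1) holds. Since $x_{ij}^{(t)}+x_{ji}^{(t)}=n$, the $i$-th coordinate of the right side of (4) is

$$\sum_{j:\,ij\in G_t}\big(n\pi_{ij}^{(t)}-x_{ij}^{(t)}\big)=u_{t,i}-u_{t-1,i}.$$

So $\beta$ is a solution.

Now add $\frac12\log2$ to $\beta_i^{(t)}$ whenever the component of $i$ in round $t$ belongs to $S$, and renormalize by a common shift. This changes neither the right side of (4) nor the sign of any increment, so it gives a second solution. Its fitted probabilities differ from those of $\beta$ if the bond splits a round.

**Step 3: a cycle in the overlap graph gives an even bond that splits a round.** The overlap graph is bipartite, so the cycle has length at least 4. Let $z$ be a vertex of the cycle in its latest round. Its two neighbours $a\ne b$ on the cycle both lie in the preceding round.

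The sets $\{a\},\{z\},\{b\}$ and the rest of the cycle are connected. By adding adjacent vertices one at a time, enlarge them to a partition $S_1,S_2,S_3,S_4$ of all vertices into connected sets. Each $S_j$ defines a bond, and so do $S_1\cup S_2$ and $S_1\cup S_4$.

Suppose every bond that splits a round is odd. The bonds of $S_1$, $S_1\cup S_2$ and $S_1\cup S_4$ separate $a$ from $b$, so they are odd. Cut sizes add modulo 2 under disjoint unions, so the bonds of $S_2$ and $S_4$ are even. Hence $S_2$ and $S_4$ are unions of whole rounds. Each has a connected complement, so each contains round 1 or round $T$. Being disjoint, they cover both of these rounds.

Every vertex $(t,C)$ of $S_1$ therefore has $1<t<T$, and so has even degree $2|C|$ in $\Gamma$. This makes the bond of $S_1$ even, a contradiction.

**Step 4: conclusion.** By Steps 1 and 2, the solution is always unique exactly when all bonds are odd. The fitted probabilities are always unique exactly when all bonds that split a round are odd. By Step 3, either property forces the overlap graph to be a tree.

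In a tree, bonds correspond to single edges, and their sizes are the weights. An edge of weight $N$ separates the rounds up to some $t$ from the later ones, so it splits no round. Conversely, a bond that splits no round has size divisible by $N$, so the corresponding edge has weight $N$. Both statements follow. ∎

### 6.5 Proof of Proposition 3.4

Section 6.1 applies with the weighted norms in place of $h$. By Section 6.6, it suffices to assume Condition (1) and rule out two distinct solutions.

For the weighted $\ell_1$ penalty, Step 1 of Section 6.4 gives a bond on which $|u_{t,i}|=\omega_{t,i}$. The net flow across it is zero, so $\sum\pm\omega_{t,i}=0$ over the bond. This contradicts algebraic independence.

For the weighted $\ell_2$ penalty we use Sard's theorem [13], in the manner of [16]. Now (5) holds with $c_t=0$ unless $\|u_t\|_2=\omega_t$. The set $A=\{t:c_t\ne0\}$ is nonempty because $\bigcap_tV_t=\{0\}$. Define

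$$W=\{(w_0,\dots,w_T):w_0=w_T=0,\ w_t-w_{t-1}\in E_t\text{ for all }t\},\qquad\Phi(w)=(\|w_t\|_2^2)_{t\in A}.$$

Then $u\in W$, and for every $w\in W$,

$$\sum_{t\in A}c_t\langle u_t,w_t\rangle=\sum_{t=1}^{T-1}\langle v_{t+1}-v_t,w_t\rangle=-\sum_{t=1}^T\langle v_t,w_t-w_{t-1}\rangle=0.$$

So the derivative of $\Phi:W\to\mathbb R^A$ at $u$ is not surjective, and $(\omega_t^2)_{t\in A}$ is a critical value.

By Sard's theorem, the set of critical values has measure zero. Both $W$ and $\Phi$ are defined over $\mathbb Q$. By Tarski-Seidenberg quantifier elimination, this set is therefore described by sign conditions on finitely many nonzero rational polynomials. It has no interior, so at each of its points one of these polynomials vanishes. This again contradicts algebraic independence. ∎

### 6.6 Existence of solution

For completeness we give the argument of [3, 10] for norm penalties, weighted or not.

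Assume Condition (1) and consider normalized $\beta$ with $f(\beta)\le f(0)$. All summands of $f$ are nonnegative, so $\|\beta^{(t)}-\beta^{(1)}\|_\infty\le B$ for a constant $B$. If $x_{ij}^{(t)}\ge1$, then $\beta_j^{(t)}-\beta_i^{(t)}\le f(0)$, and hence $\beta_j^{(1)}-\beta_i^{(1)}\le f(0)+2B$. Following directed paths of wins bounds all differences within $\beta^{(1)}$. With the normalization, the sublevel set is compact. So the solution set is nonempty and bounded.

If Condition (1) fails, some nonempty proper set $S$ never loses to its complement. Adding any positive multiple of $\mathbf 1_S-\frac{|S|}N\mathbf 1$ to every $\beta^{(t)}$ preserves the constraint and does not increase $f$. So the solution set is empty or unbounded. ∎

### 6.7 The cycle of wins

In the setting of Section 4.1, define $\mu>0$ by $\sigma(-\mu)=\lambda/\sqrt2$. Put $u_t=(\mathbf e_{t+1}-\mathbf e_1)/\sqrt2$ for $0\le t\le N$, where $\mathbf e_{N+1}=\mathbf e_1$. With these vectors, the optimality conditions become

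$$\beta_t^{(t)}-\beta_{t+1}^{(t)}=\mu\quad(t\le N),\qquad\beta^{(t+1)}-\beta^{(t)}=a_t(\mathbf e_{t+1}-\mathbf e_1),\ \ a_t\ge0\quad(t<N).$$

Given $a$, the first $N-1$ margin equations and the normalization determine $\beta$. The $N$ margins sum to $2\sum_ta_t$, so the last equation is equivalent to $\sum_ta_t=N\mu/2$. All solutions share the same $u$, so this simplex of dimension $N-2$ is the whole solution set.

For $N=3$ we have $\beta_3^{(3)}-\beta_1^{(3)}=\mu$ and $\beta_2^{(3)}-\beta_3^{(3)}=\mu-a_2$, with $a_2\in[0,3\mu/2]$. So either object 2 or object 3 can finish first. ∎
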